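\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Proposition}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[Th]{Remark}
\newtheorem{ex}[Th]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\MPUM}{\mathrm{MPUM}}
\newcommand{\VMPUM}{\mathrm{VMPUM}}
\DeclareMathOperator{\Sol}{Sol}

\title{Exact linear modeling of polynomial signals\\ using Taylor's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schindelar, Levandovskyy and Zerz proved that the variant most powerful
unfalsified model ($\VMPUM$) of a non-zero vector of polynomials, taken over the
complex Weyl algebra and among smooth signals on $\R^n$, has dimension one.
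We prove this theorem in a few lines, with Taylor's formula as the only tool.
On polynomials of bounded degree, evaluation at a point is a differential
operator, and so the condition of being a multiple of the given signal can be
written down directly as a system of differential equations.
The same argument gives the known extension to finitely many polynomial signals,
and its analogue for the difference algebra in characteristic zero.
\end{abstract}

Key words: linear exact modeling, Weyl algebra, annihilator, Taylor's formula.

MSC classification: 93B25, 16S32, 93A30.

\tableofcontents

\section{Introduction}

In linear exact modeling, one observes some signals and asks for linear equations
that admit these signals and as few others as possible. The behavioral
formulation goes back to Antoulas and Willems \cite{AW}. For constant
coefficients, the answer is called the most powerful unfalsified model ($\MPUM$);
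Zerz treated it in several variables, both continuous \cite{Z1} and discrete
\cite{Z2}. Polynomial coefficients were admitted by Schindelar, Levandovskyy and
Zerz in \cite{SLZ,ZLS}.

The setting is that of \cite[Section 5]{SLZ}. Let $A=\C[t_1,\dots,t_n]$, and let
$\W_n$ be the Weyl algebra, that is, the ring of linear differential operators
with coefficients in $A$. It acts on $\mathcal{A}=\mathcal{C}^\infty(\R^n,\C)$,
and the action is denoted by $\bullet$. A \textbf{behavior} is a set of the form
\[
\Sol(R)=\{w\in\mathcal{A}^m \mid R\bullet w=0\},\qquad R\in\W_n^{r\times m}.
\]
The \textbf{variant most powerful unfalsified model} ($\VMPUM$) of a set
$\Omega\subseteq\mathcal{A}^m$ is the smallest behavior containing $\Omega$.
Behaviors are $\C$-vector spaces. Hence, if the span of $\Omega$ is a behavior,
then it is the $\VMPUM$.

The central result of \cite{SLZ} on the precision of this model is its
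Theorem~5.2: \emph{the $\VMPUM$ of a single signal $0\neq p\in A^m$ has
$\C$-dimension one.} Our goal is a simpler proof. The idea is visible in the
opening example of that paper.

\begin{ex}
Let $n=m=1$ and $p(t)=t$. The multiples of $p$ are the solutions of
\[
w''=0,\qquad w(t)=t\cdot w(1).
\]
The second condition does not look like a differential equation. But $w''=0$
implies $w(1)=w(t)+(1-t)w'(t)$ for every $t$. So $\C p$ is the behavior given by
\[
w''=0,\qquad w=t\cdot\bigl(w+(1-t)w'\bigr).
\]
\end{ex}

Let us compare this with the earlier approaches. The proof in \cite{SLZ} first
describes the $\VMPUM$ by the module
\[
\ker(\kappa_p)=\{o\in\W_n^{1\times m}\mid o\bullet p=0\}
\]
of all equations satisfied by $p$. It then shows that this module is generated by
the polynomial syzygies among the derivatives of the components of $p$
\cite[Lemma~5.1]{SLZ}, and analyzes these syzygies by means of a derivative that
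is a non-zero constant.

A shorter route is available from $D$-module theory \cite{C}. Since $A$ is a
simple $\W_n$-module, $\W_n^{1\times m}/\ker(\kappa_p)\cong A$, see
\cite[Theorem~5.5]{SLZ}. Malgrange's isomorphism then identifies the $\VMPUM$
with $\operatorname{Hom}_{\W_n}(A,\mathcal{A})$, and the presentation
$A\cong\W_n/\sum_i\W_n\partial_i$ shows that this space is one-dimensional.

The extension to several linearly independent polynomial signals is conjectured
at the end of \cite{SLZ} and proved in \cite{ZLS}. According to its abstract, on
which our account relies, that paper gives two constructions, one by commutative
algebra and one by noncommutative computer algebra.

The proof of Theorem~\ref{main} below uses neither $\ker(\kappa_p)$ nor any
module theory, and no result of \cite{SLZ,ZLS}. It consists of one substitution,
as in the example. The operator that is substituted is classical. Up to
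truncation and translation, it is the projection onto the constants known as the
Dixmier map in the theory of locally nilpotent derivations. Bavula
\cite[Theorems~2.2 and~2.3]{B} uses it to extract the coefficients of a
polynomial by differential operators. What we contribute is its use in exact
modeling.

\section{Evaluation operators}

For $d\in\N_0$ and $a\in\R^n$ put, in multi-index notation,
\[
E_a=\sum_{|\alpha|\leq d}\frac{(a-t)^\alpha}{\alpha!}\,\partial^\alpha\in\W_n .
\]
Thus $(E_a\bullet f)(t)$ is the Taylor polynomial of $f$ of order $d$ with center
$t$, evaluated at $a$. We need Taylor's formula only when the remainder vanishes,
and we recall the proof for completeness.

\begin{Lemma}[Taylor's formula]\label{taylor}
If $f\in\mathcal{A}$ satisfies $\partial^\gamma\bullet f=0$ for all
$|\gamma|=d+1$, then $E_a\bullet f$ is the constant function $f(a)$.
\end{Lemma}

\begin{proof}
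By the product rule, the sum $\partial_iE_a$ telescopes to
\begin{equation}\label{telescope}
\partial_iE_a=\sum_{|\alpha|=d}\frac{(a-t)^\alpha}{\alpha!}\,
\partial_i\partial^\alpha .
\end{equation}
So $E_a\bullet f$ has zero gradient. Its value at $t=a$ is $f(a)$.
\end{proof}

\section{VMPUM over the Weyl algebra}

\subsection{Dimension for a single signal}

\begin{Th}[{\cite[Theorem 5.2]{SLZ}}]\label{main}
Let $0\neq p\in A^m$. Then the $\VMPUM$ of $p$ equals $\C p$. In particular, its
$\C$-dimension is one.
\end{Th}

\begin{proof}
Choose an index $j$ and a point $a\in\R^n$ with $p_j(a)\neq0$, and scale $p$ so
that $p_j(a)=1$. With $d=\deg p_j$, consider the behavior defined by
\begin{equation}\label{system}
\partial^\gamma\bullet w_j=0\quad(|\gamma|=d+1),
\qquad\quad w=p\cdot(E_a\bullet w_j).
\end{equation}
Given the equations on the left, Taylor's formula turns the one on the right into
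\[
w=p\cdot w_j(a).
\]
Hence $p$ is a solution, and every solution is a constant multiple of $p$.
So $\C p$ is a behavior, and therefore it is the smallest one containing $p$.
\end{proof}

This completes the proof of the dimension theorem. The rest of the paper records
what else the argument gives.

\subsection{Dimension for several signals}

For several signals, one interpolates at several points.

\begin{Th}[\cite{ZLS}]\label{several}
The $\VMPUM$ of a finite set $\Omega\subset A^m$ equals its $\C$-linear span $V$.
\end{Th}

\begin{proof}
The linear forms $w\mapsto w_j(a)$, for $1\le j\le m$ and $a\in\R^n$, have no
common zero on $V$ other than $0$, so they span the dual space of $V$. Choose
among them a basis $w\mapsto w_{j_k}(a_k)$, $1\leq k\leq N$, and let
$q^{(1)},\dots,q^{(N)}$ be the basis of $V$ dual to it. Let $d$ bound the total
degrees occurring in $\Omega$, and consider
\begin{equation}\label{systemN}
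\partial^\gamma\bullet w=0\quad(|\gamma|=d+1),
\qquad\quad w=\sum_{k=1}^N q^{(k)}\cdot(E_{a_k}\bullet w_{j_k}).
\end{equation}
Given the equations on the left, the one on the right reads
$w=\sum_k q^{(k)}w_{j_k}(a_k)$. This holds for every $w\in V$, and it forces
$w\in V$. So $V$ is a behavior.
\end{proof}

\begin{ex}
Let $V$ be spanned by $t$ and $t^2$. Take $d=2$, $a_1=1$ and $a_2=-1$, so that
$q^{(1)}=(t^2+t)/2$ and $q^{(2)}=(t^2-t)/2$. Then \eqref{systemN} is given by the
operators $\partial^3$ and
\[
1-q^{(1)}E_1-q^{(2)}E_{-1}=\tfrac12(1-t^2)\,(t^2\partial^2-2t\partial+2).
\]
Up to the factor $\frac12(1-t^2)$, these are the operators obtained in
\cite[Example~4.6]{SLZ} by intersecting two left ideals.
\end{ex}

\subsection{Structural properties}

Although the module of all equations played no role above, it can now be read
off. Keep the notation of Theorem~\ref{several} and its proof. Let
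$Q\in A^{m\times N}$ have the columns $q^{(k)}$, and let $L\in\W_n^{N\times m}$
have the rows $L_k=E_{a_k}e_{j_k}$, where $e_1,\dots,e_m$ is the standard basis
of $\W_n^{1\times m}$.

\begin{Proposition}\label{generators}
The left $\W_n$-module $\bigcap_{p\in\Omega}\ker(\kappa_p)$ is generated by the
$m$ rows of $I_m-QL$ together with the $nN$ rows $\partial_iL_k$.
\end{Proposition}

\begin{proof}
For $w\in V$, the vector $L\bullet w$ is constant and $w=Q\cdot(L\bullet w)$. So
the listed rows annihilate $V$. Conversely, let $o\in\W_n^{1\times m}$ annihilate
$V$, and write
\[
o=o\,(I_m-QL)+\sum_{k=1}^N\bigl(o\,q^{(k)}\bigr)L_k .
\]
The product $o\,q^{(k)}\in\W_n$ maps the function $1$ to $o\bullet q^{(k)}=0$.
Its normal form $\sum_\alpha c_\alpha\partial^\alpha$, with $c_\alpha\in A$,
therefore has $c_0=0$. Thus $o\,q^{(k)}\in\sum_i\W_n\partial_i$, which proves the
claim.
\end{proof}

\begin{remark}
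In particular, for $0\neq p\in A^m$, the module $\ker(\kappa_p)$ has $m+n$
generators in closed form. By \eqref{telescope}, it is also generated by the
equations \eqref{system}. So these equations form a kernel representation of the
kind described in \cite[Theorem~4.2]{SLZ}, obtained without a Gr\"obner basis
computation. Their number and degrees need not be minimal.
\end{remark}

\section{VMPUM over the difference algebra}

Now let $K$ be a field of characteristic zero, $A=K[t_1,\dots,t_n]$ and
$\mathcal{A}=K^{\N_0^n}$. The difference algebra $\mathcal{S}_n$ is generated by
$A$ and the forward differences
\[
(\Delta_i\bullet f)(t)=f(t_1,\dots,t_i+1,\dots,t_n)-f(t).
\]
Behaviors and the $\VMPUM$ are defined as before, with $\mathcal{S}_n$ in place
of $\W_n$. In this setting, \cite{SLZ} obtains dimension one in examples. For the
general statement, we replace Taylor's formula by Newton's. For $d\in\N_0$ and
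$a\in\N_0^n$ put
\[
E_a=\sum_{|\alpha|\leq d}\binom{a-t}{\alpha}\Delta^\alpha\in\mathcal{S}_n,
\qquad\text{where}\quad
\binom{u}{\alpha}=\prod_{i=1}^n\binom{u_i}{\alpha_i}.
\]

\begin{Lemma}[Newton's formula]\label{newton}
If $f\in\mathcal{A}$ satisfies $\Delta^\gamma\bullet f=0$ for all
$|\gamma|=d+1$, then $E_a\bullet f$ is the constant function $f(a)$.
\end{Lemma}

\begin{proof}
The shift by $u\in\N_0^n$ is the operator $\prod_i(1+\Delta_i)^{u_i}$. Hence
\[
f(t+u)=\sum_{|\alpha|\leq d}\binom{u}{\alpha}(\Delta^\alpha\bullet f)(t)
\qquad\text{for all } t,u\in\N_0^n .
\]
Taking $t=0$ shows that $f$ is a polynomial. So both sides are polynomials in
$(t,u)$, and they agree on $\N_0^{2n}$. Since $K$ has characteristic zero, they
are equal as polynomials, and we may substitute $u=a-t$.
\end{proof}

\begin{Th}
Let $K$ have characteristic zero. Over $\mathcal{S}_n$, the $\VMPUM$ of a finite
set $\Omega\subset A^m$ equals its $K$-linear span.
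\end{Th}

\begin{proof}
A non-zero polynomial does not vanish on all of $\N_0^n$, and $\Delta^\gamma$
annihilates every polynomial of total degree less than $|\gamma|$. So the proof
of Theorem~\ref{several} applies, with points $a_k\in\N_0^n$, with $\Delta$ in
place of $\partial$, and with Lemma~\ref{newton} in place of Lemma~\ref{taylor}.
\end{proof}

\section*{Conclusion}

Membership in the span of finitely many polynomial signals is expressed by an
interpolation identity. Once the degree has been bounded by equations with
constant coefficients, Taylor's formula makes this identity a differential
equation with polynomial coefficients. This proves the dimension theorem of
\cite{SLZ} and its extension in \cite{ZLS}, and it gives the model in closed
form. In characteristic zero, Newton's formula does the same for difference
equations.

\end{document}
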